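\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Lstat}{\mathcal{L}^{stat}}
\newcommand{\Prof}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TM}{\mathsf{T}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\First}{\mathit{First}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\Suc}{\mathit{Succ}}
\newcommand{\Spread}{\mathit{Spread}}

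\title{The Expressive Power of Statistical Conditional Logic\\ with Product Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical defaults, such as ``birds typically fly'', mention no numbers. We determine what numerical information they nevertheless carry under $\epsilon$-semantics, when variables are sampled independently from discrete measures and auxiliary symbols are allowed. Given a finite relational vocabulary, we associate with a knowledge base the closure of the set of limiting probability assignments that its models make to the quantifier-free, equality-free formulas. We show that finite sets of quantifier-free relational defaults yield exactly the sets that are closed under bounded reweighting of individuals and are described by a $\Sigma^0_2$ system of polynomial inequalities. With function symbols and equality, $\Sigma^0_2$ is replaced by $\Pi^1_1$, and the full statistical conditional language of Friedman, Halpern, and Koller yields no further sets. Five defaults always suffice. In particular, the probabilities that can be forced are exactly the limit-computable reals in $[0,1]$ in the first case, and the hyperarithmetical ones in the second. Without independence, only 0 and 1 can be forced.
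\end{abstract}

\section{Introduction}

A statistical default is meant to report a fact about a population without giving a number. One way of making this precise is \emph{$\epsilon$-semantics} \citep{Adams,GMP}: we are given a sequence of probability measures, and ``birds typically fly'' holds if the probability that a random bird flies tends to 1.

\citet{FHK} (FHK from now on) study a first-order language of such conditionals. They argue that $\epsilon$-semantics handles exceptional individuals better than preference orders, rankings, and possibility measures do. They also give it an axiomatization (their Theorem~8.1) that adds little to first-order logic and the properties of \citet{KLM}. Their measures are defined on tuples of individuals, and need not make distinct variables independent. They point out that independence could be assumed, as it is in first-order probabilistic logic \citep{Bacchus,Halpern}, and that further properties would then hold. In this paper, we ask how much this assumption adds.

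Without independence, conditionals determine no probability other than 0 or 1. If the probability of an event tends to $1/2$, we can multiply the weight of the event by a constant and renormalize. This moves the limit to any point of $(0,1)$ that we like, and affects no conditional. With independence, things are different. Suppose that, of two players, typically exactly one beats the other:
\begin{equation}\label{beats}
\true \leadsto_{\{x,y\}} (\mathit{Beats}(x,y) \Leftrightarrow \neg \mathit{Beats}(y,x)).
\end{equation}
Then the probability of $\mathit{Beats}(x,y)$ must tend to $1/2$.

This may look like an accident of symmetry that produces a few simple fractions. In fact, five quantifier-free defaults can force the limit to be $1/\pi$, or the halting probability of a universal machine. More generally, we characterize the constraints that can be imposed on all the limiting probabilities over a given relational vocabulary at once. There are just two obstructions. One is computational. The other is that conditionals cannot detect a change in the weights of the \emph{individuals} by a bounded factor. Among the constraints that are insensitive to such changes, the expressible ones are as follows. (Measures are discrete and auxiliary symbols are allowed; the precise statement is Theorem~\ref{main}.)

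\begin{center}\small
\begin{tabular}{lcc}
\hline
Knowledge base & Systems of inequalities & Probabilities forced\\
\hline
quantifier-free defaults, relational & $\Sigma^0_2$ & limit-computable\\
quantifier-free defaults, with functions and $=$ & $\Pi^1_1$ & hyperarithmetical\\
arbitrary sentence & $\Pi^1_1$ & hyperarithmetical\\
\hline
\end{tabular}
\end{center}

Thus, in this respect, quantifiers, nesting, and negated conditionals add nothing to quantifier-free defaults. It also follows that no recursively enumerable (r.e.) set of axioms extends FHK's Theorem~8.1 to product measures.

The first line of the table can be viewed as a probabilistic counterpart of the theorem of \citet{Kleene} and \citet{CV} on finite axiomatizability with additional predicates. There are also related results on conditional logic \citep{KWW} and on graph limits \citep{HN,CKM}. The main difficulty in our setting is that a quantifier-free relational default can neither name a number nor say that every individual has a successor. We get around both problems using one pair of defaults about a graph, applied twice.

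We define the semantics in Section~\ref{sec:logic}. In Section~\ref{sec:char}, we state the characterization and show that its conditions are necessary; in Section~\ref{sec:five}, we show that they are sufficient. Section~\ref{sec:single} treats the probability of a single formula. We compare our results with earlier work in Section~\ref{sec:other}, and discuss their limitations in Section~\ref{sec:disc}. The longer proofs are collected in the appendix. None of them relies on FHK's completeness theorems.

\section{Statistical conditional logic with product measures}\label{sec:logic}

The language $\Lstat$ extends first-order logic with equality by formulas $\varphi \leadsto_X \psi$, where $X$ is a finite set of variables, which the conditional binds. Quantifiers and conditionals may be nested freely. Predicate symbols have positive arity, and constants count as function symbols.

A \emph{population} is a pair $(M,\mu)$, where $M$ is a first-order structure and $\mu$ is a discrete probability measure on its domain. A \emph{product structure} consists of one first-order structure $M$ and a sequence $\mu_1,\mu_2,\ldots$ of such measures. Connectives and quantifiers have their usual meaning. For conditionals, we use the following clause:
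\begin{itemize}
\item $\varphi\leadsto_X\psi$ holds under a valuation $v$ if the probability of $\psi$ given $\varphi$ tends to 1 as $i\to\infty$, where the variables in $X$ are drawn independently according to $\mu_i$ and the others keep the values given by $v$.
\end{itemize}
The conditional probability is taken to be 1 when $\varphi$ has probability 0.\footnote{FHK indicate the product version of $\epsilon$-semantics only by analogy with the probabilistic case. We follow \citet{Halpern} in using discrete measures and sampling just the variables in $X$.} From now on, a \emph{model} of a sentence is a product structure that satisfies it.

A \emph{default} is a sentence $\varphi\leadsto_X\psi$ in which $\varphi$ and $\psi$ contain no quantifiers or conditionals, and $X$ contains all their variables. We omit the subscript in this case, and identify a finite set of defaults with its conjunction. A default is \emph{relational} if it has no function symbols.

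Write $\mu[\varphi]$ for the probability of $\varphi$ when its variables are drawn independently according to $\mu$. We use two kinds of defaults.
\begin{itemize}
\item The default $\neg\theta\leadsto\false$ holds iff, for all large $i$, the formula $\theta$ is true of all tuples from the support of $\mu_i$.
\item Let $\alpha\ll\beta$ abbreviate $(\alpha\lor\beta)\leadsto\neg\alpha$. Since $\mu[\beta]\le\mu[\alpha\lor\beta]\le\mu[\alpha]+\mu[\beta]$, it holds iff there are $\eta_i\to0$ such that $\mu_i[\alpha]\le\eta_i\,\mu_i[\beta]$ for all large $i$.
\end{itemize}

Fix a finite set $\Phi$ of predicate symbols. These are the symbols whose statistics interest us; all others are \emph{auxiliary}. The \emph{profile} $p_{M,\mu}$ of a population is the function that maps each quantifier-free, equality-free first-order formula $\varphi$ over $\Phi$ to $\mu[\varphi]$. Profiles lie in a countable power of $[0,1]$, which is compact and metrizable in the topology of pointwise convergence. Let $\Prof$ be the closure of the set of profiles.

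\begin{definition}
For a sentence $\sigma\in\Lstat$, possibly with auxiliary symbols, $\Lim(\sigma)\subseteq\Prof$ is the closure of the set of all cluster points of sequences $p_{M,\mu_1},p_{M,\mu_2},\ldots$ that come from models of $\sigma$.
\end{definition}

If $\varphi$ has $k$ variables, then
\begin{equation}\label{tv}
|\mu[\varphi]-\nu[\varphi]|\le k\,\|\mu-\nu\|_1 .
\end{equation}
This has two consequences that we need later.
\begin{itemize}
\item[F1.] A discrete measure is an $\ell^1$-limit of rational-valued probability measures on finite subsets of its support. Along such a sequence, probabilities converge and null events stay null, so conditional probabilities converge as well.
\item[F2.] Each $p\in\Prof$ is the limit of the profiles of finite $\Phi$-structures with uniform measures, whose sizes tend to infinity. To see this, apply F1 and replace each individual by a number of indistinguishable copies proportional to its weight.
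\end{itemize}

\section{Characterizing the definable statistics}\label{sec:char}

Which subsets of $\Prof$ have the form $\Lim(\sigma)$? We need two definitions.

\begin{definition}
A point $q\in\Prof$ is a \emph{reweighting} of $p\in\Prof$ if there are a constant $K$, populations $(M_i,\mu_i)$, and probability measures $\nu_i\le K\mu_i$ such that $p_{M_i,\mu_i}\to p$ and $p_{M_i,\nu_i}\to q$. A set is \emph{closed under reweighting} if it contains all reweightings of its members.
\end{definition}

\begin{definition}
A \emph{system} is a set $\I$ of polynomials with rational coefficients, each in finitely many of the coordinates $p(\varphi)$. We let $\Sol(\I)=\{p\in\Prof: f(p)\ge0 \text{ for all } f\in\I\}$.
\end{definition}

Polynomials can be coded by natural numbers, so systems can be classified in the (lightface) arithmetical and analytical hierarchies; see \citet{Rogers}. Our main result is the following.

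\begin{theorem}\label{main}
Let $S\subseteq\Prof$.
\begin{enumerate}
\item[(a)] $S=\Lim(\Delta)$ for a finite set $\Delta$ of relational defaults iff $S$ is closed under reweighting and $S=\Sol(\I)$ for a $\Sigma^0_2$ system $\I$.
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $S=\Lim(\Delta)$ for a finite set $\Delta$ of defaults;
\item[(ii)] $S=\Lim(\sigma)$ for a sentence $\sigma\in\Lstat$;
\item[(iii)] $S$ is closed under reweighting and $S=\Sol(\I)$ for a $\Pi^1_1$ system $\I$.
\end{enumerate}
\end{enumerate}
In both parts, $\Delta$ can be taken to consist of five defaults, computed from a definition of $\I$, such that every point of $S$ is the limit of the profiles of a model in which each $\mu_i$ is uniform on a finite set. In part (a), $\Delta$ does not need equality.
\end{theorem}

\begin{example}
The constraint $p(\mathit{Fly}(x))=0.9$ cannot be expressed by any sentence, since we can reweight in favor of the individuals that do not fly. On the other hand, a constraint $p(\varphi)=1$ is preserved by reweighting. Hence any r.e.\ set of constraints of this form can be expressed by five relational defaults, even if there is no bound on the number of variables in the formulas $\varphi$.
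\end{example}

We start with necessity. The subtlety is that the populations that show $q$ to be a reweighting of $p$ may have nothing to do with the models of $\sigma$, and need not interpret the auxiliary symbols at all. The next lemma lets us move a reweighting from one population to another.

\begin{lemma}\label{transfer}
Let $q$ be a reweighting of $p$, and let $U$ be a neighborhood of $q$. There are a constant $K'$ and an open neighborhood $V$ of $p$ such that, whenever $p_{M,\mu}\in V$, some probability measure $\mu'$ satisfies $\mu/K'\le\mu'\le K'\mu$ and $p_{M,\mu'}\in U$.
\end{lemma}
\begin{proof}
The idea is to make the new weight of an individual depend only on how it is related to a bounded random sample. The appendix has the full argument.
\end{proof}

\begin{proposition}\label{nec1}
$\Lim(\sigma)$ is closed under reweighting, for every sentence $\sigma\in\Lstat$.
\end{proposition}
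\begin{proof}
Let $q$ be a reweighting of $p\in\Lim(\sigma)$, and let $U$, $V$, and $K'$ be as in Lemma~\ref{transfer}. Some model of $\sigma$ has $p_{M,\mu_i}\in V$ for infinitely many $i$. Replace each of these measures by the one that the lemma provides. Null events remain the same, and a conditional probability involving $k$ sampled variables changes by a factor of at most $(K')^{2k}$. Applying this to the probability of $\neg\psi$ given $\varphi$, we see by induction on formulas that no truth value changes. We thus get a model of $\sigma$ with a cluster point in the closure of $U$. As $U$ is arbitrary and $\Lim(\sigma)$ is closed, $q\in\Lim(\sigma)$.
\end{proof}

Let $\I_\sigma$ consist of the polynomials $f$ such that, in every model of $\sigma$, we have $f(p_{M,\mu_i})\ge0$ for all large $i$.

\begin{proposition}\label{nec2}
$\Lim(\sigma)=\Sol(\I_\sigma)$. The system $\I_\sigma$ is $\Pi^1_1$, uniformly in $\sigma$. It is $\Sigma^0_2$ if $\sigma$ is a finite set of relational defaults.
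\end{proposition}
\begin{proof}
It is enough to consider countable models in the first case, and finite populations in the second. The details are in the appendix.
\end{proof}

\section{Defining statistics with five defaults}\label{sec:five}

We now turn to sufficiency. We want our defaults to say that the population is a weighted copy of a finite structure that a Turing machine has inspected, and that the weights are not much larger than uniform. The first requirement will be met by finding a cycle in one graph, and the second by showing that the measure cannot concentrate on a small part of another.

Let $\nu$ be a probability measure on the vertices of a finite or countable simple graph. Define
\[
a=\sum_{(x,y)}\nu(x)\nu(y),\qquad b=\sum_{(x,y)}\nu(x)\nu(y)^2,\qquad c=\sum_x\nu(x)^2,
\]
where $(x,y)$ ranges over ordered pairs of adjacent vertices. We call $\nu$ \emph{$\eta$-spread} if $c\le\eta a$ and $b\le\eta a^2$. The uniform measure on a graph with $n$ vertices and average degree $d>0$ has $a=d/n$, $b=d/n^2$, and $c=1/n$, so it is $(1/d)$-spread.

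Suppose that $\approx$ is an equivalence relation on the support of each $\mu_i$, and that $E$ induces a graph on its classes. Let $\Spread(E,\approx)$ consist of the two defaults
\[
(x\approx y)\ll E(x,y),\qquad\quad (E(x,y)\land y\approx z)\ll(E(x,y)\land E(z,w)).
\]
They say precisely that the measure induced by $\mu_i$ on the classes is $\eta_i$-spread for all large $i$, for some $\eta_i\to0$.

For an integer $L\ge1$, call a graph on $n$ vertices \emph{$L$-sparse} if its maximum degree is at most $L$ and, for every set of at most $n/L$ vertices, the edges that meet the set can be oriented so that all out-degrees are at most 4.

\begin{lemma}\label{spread}
Suppose that $\nu$ is $\eta$-spread on $G$, where $\eta\le1/64$.
\begin{enumerate}
\item[(a)] $G$ contains a cycle.
\item[(b)] If $G$ is $L$-sparse and has $n$ vertices, then $2L^2\ge1/\eta$, and there is a probability measure $\nu'$ with $\nu'(x)\le2L^2/n$ for all $x$ and $\|\nu-\nu'\|_1\le4\eta$.
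\end{enumerate}
\end{lemma}
\begin{proof}
Since $c>0$, we have $a>0$. If a set of edges can be oriented with out-degrees at most $d$, then by the Cauchy--Schwarz inequality its contribution to $a$ is
\begin{equation}\label{cs}
2\sum_{x\to y}\nu(x)\nu(y)\le2\Bigl(\sum_{x\to y}\nu(x)\Bigr)^{1/2}\Bigl(\sum_{x\to y}\nu(x)\nu(y)^2\Bigr)^{1/2}\le2\sqrt{db}\le\frac{\sqrt d}{4}\,a .
\end{equation}
A forest can be oriented with out-degrees at most 1, which would give $a\le a/4$. This proves (a).

For (b), fewer than $n/L$ vertices have weight above $L/n$. By (\ref{cs}), the edges that meet them contribute at most $a/2$. The remaining edges contribute at most $\sum_x\nu(x)\cdot L\cdot L/n$. Hence $a\le2L^2/n$, and
\[
1/n\le c\le2\eta L^2/n .
\]
This gives $2L^2\ge1/\eta$. It also shows that the vertices of weight above $L^2/n$ have total weight at most $2\eta$. Let $\nu'$ be $\nu$ conditioned on the other vertices.
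\end{proof}

For part (b) to be useful, we must be able to keep $L$ fixed as $n$ grows.

\begin{lemma}\label{sparse}
For each integer $d\ge1$ there is an $L$ such that, for all large $n$, some $L$-sparse graph on $n$ vertices has average degree at least $d$.
\end{lemma}
\begin{proof}
This is a standard random graph calculation, which we include in the appendix.
\end{proof}

Part (a) is what allows us to run a machine. A quantifier-free formula can say that, starting from any vertex, each step of a non-backtracking walk advances a computation that has not yet accepted. Since time cannot increase all the way around a cycle, the computation must accept. Conversely, a graph of large girth has room for an accepting computation from every starting vertex.

To state this precisely, let $\Psi$ be a finite relational vocabulary. We code a $\Psi$-structure with domain $\{1,\ldots,n\}$ by $n$ and the tables of its relations, and identify codes with natural numbers. Given a map $h:B\to C$, a relation on $B$ is \emph{pulled back} from a relation on $C$ if it holds of a tuple exactly when the latter holds of the tuple's image. If $M$ interprets a constant $0$, a unary function $s$, and a unary predicate $O$, let $Z_M=\{j: M\models O(s^j(0))\}$.

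\begin{lemma}\label{simulate}
From an oracle Turing machine $\TM$ whose inputs are finite $\Psi$-structures, we can compute a quantifier-free formula $\theta$, over a vocabulary that includes $\Psi$, binary predicates $E$, $\approx$, $\sim$, and the symbols $0$, $s$, $O$, with the following properties.
\begin{enumerate}
\item[(a)] Suppose that $\theta$ holds of all tuples from a subset $B$ of a structure $M$. Then $\approx$ is an equivalence relation on $B$, and $E$ is pulled back from a simple graph on its classes. If this graph has a cycle, then there are a structure $C$ accepted by $\TM$ with oracle $Z_M$ and a map $h:B\to C$ such that, on $B$, the relations in $\Psi$ are pulled back from those of $C$, and $\sim$ from equality.
\item[(b)] Suppose that $\TM$ accepts $C_1,C_2,\ldots$ with one oracle $Z$. There are numbers $t_i$ such that, given finite graphs $G_i$ of girth greater than $2t_i$, some structure contains disjoint sets $B_i=C_i\times G_i$ such that $\theta$ holds of all tuples from any one $B_i$. On $B_i$, the relations in $\Psi$ and $\sim$ are pulled back from the relations and equality of $C_i$, while $E$ and $\approx$ are pulled back from adjacency and equality in $G_i$.
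\end{enumerate}
For a machine without an oracle, the same holds with a formula that has no function symbols and no equality.
\end{lemma}
\begin{proof}
The formula is written out and checked in the appendix.
\end{proof}

The only role of the function symbols is to make all the measures $\mu_i$ use the same oracle. We have no direct control over this oracle, but the machine can test it. Say that $\TM$ \emph{verifies} a set $\Cert$ if
\begin{itemize}
\item[V1.] with some oracle, $\TM$ accepts every member of $\Cert$; and
\item[V2.] with every oracle for which $\TM$ accepts infinitely many inputs, it accepts only members of $\Cert$.
\end{itemize}
Clearly, an r.e.\ set is verified by a machine without an oracle.

\begin{lemma}\label{verify}
From a definition of a $\Sigma^1_1$ set $\Cert$, we can compute a machine that verifies $\Cert$.
\end{lemma}
\begin{proof}
By Kleene's normal form, there is a decidable $\rho$ such that $n\in\Cert$ iff some function $g$ satisfies $\rho(n,\langle g(1),\ldots,g(t)\rangle)$ for all $t\ge0$. Given an oracle $Z$, let $g_m(t)$ be the least $y$ with $\langle m,t,y\rangle\in Z$, if there is one. On input $n$, the machine searches for $g_m(t)$ for all $m,t\le n$. It accepts if it finds them all, $g_n(0)=1$, and $\rho(m,\langle g_m(1),\ldots,g_m(t)\rangle)$ holds for all $m,t\le n$ with $g_m(0)=1$.

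For V1, use an oracle that sets $g_m(0)=1$ exactly when $m\in\Cert$, and lists a witness for each such $m$. For V2, suppose that $m$ is accepted, so that $g_m(0)=1$. For each $t$, some input $n\ge\max(m,t)$ is also accepted. Hence $g_m$ is a witness for $m$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{main}]
Propositions~\ref{nec1} and~\ref{nec2} give necessity in both parts, and (i) trivially implies (ii). So suppose that $S=\Sol(\I)$ is closed under reweighting. Enumerate all the polynomials as $f_1,f_2,\ldots$. There is a relation $W$ such that
\[
f_e\in\I\quad\text{iff}\quad W(e,m)\text{ fails for some }m,
\]
where $W$ is r.e.\ in case (a) and $\Sigma^1_1$ in case (b).

Let $H$ be a finite $\Phi$-structure and $K$ a positive integer. Call $H$ \emph{$K$-safe} if, for each $e\le K$, one of the following holds:
\begin{itemize}
\item[S1.] $W(e,m)$ for all $m\le K$;
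\item[S2.] $f_e(p_{H,\nu})\ge-1/K$ for every probability measure $\nu$ on $H$ that is bounded pointwise by $K/|H|$.
\end{itemize}
S2 is a first-order statement about the ordered field of reals, so it is decidable \citep{Tarski}. Let $\Psi=\Phi\cup\{F\}$, with $F$ a new binary predicate. A \emph{certificate} is a finite $\Psi$-structure $(H,F)$ such that, for some $L$, the relation $F$ is an $L$-sparse graph on the domain of $H$, and $H$ is $2L^2$-safe. The set of certificates is r.e.\ in case (a) and $\Sigma^1_1$ in case (b). Let $\TM$ verify it, without an oracle in case (a), and let $\theta$ be given by Lemma~\ref{simulate}. Our five defaults are
\[
\Delta=\{\neg\theta\leadsto\false\}\ \cup\ \Spread(E,\approx)\ \cup\ \Spread(F,\sim).
\]

We first show that $\Lim(\Delta)\subseteq S$. Consider a model of $\Delta$, and let $i$ be large. Then $\theta$ holds on the support $B_i$ of $\mu_i$. By $\Spread(E,\approx)$ and Lemma~\ref{spread}(a), the graph on the $\approx$-classes of $B_i$ has a cycle. Lemma~\ref{simulate}(a) gives a structure $C_i=(H_i,F_i)$, accepted with an oracle that does not depend on $i$, and a map $h_i:B_i\to C_i$. Let $\nu_i$ be the image of $\mu_i$ under $h_i$, so that $p_{M,\mu_i}=p_{H_i,\nu_i}$. The first default in $\Spread(F,\sim)$ gives
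\[
1/|C_i|\le\sum_x\nu_i(x)^2=\mu_i[x\sim y]\longrightarrow0 .
\]
Thus infinitely many inputs are accepted, and by V2 each $C_i$ is a certificate, say with parameter $L_i$. Put $K_i=2L_i^2$.

The measure $\nu_i$ is $\eta_i$-spread on $F_i$, where $\eta_i\to0$. By Lemma~\ref{spread}(b), we have $K_i\to\infty$, and there are probability measures $\nu_i'\le K_i/|H_i|$ with $\|\nu_i-\nu_i'\|_1\to0$. If $f_e\in\I$, then for all large $i$ we have $e\le K_i$, and S1 fails for $e$ and $K_i$. So S2 gives $f_e(p_{H_i,\nu_i'})\ge-1/K_i$. By (\ref{tv}), the sequences $p_{H_i,\nu_i'}$ and $p_{M,\mu_i}$ have the same cluster points. These therefore lie in $S$. Since $S$ is closed, $\Lim(\Delta)\subseteq S$.

For the converse, let $p\in S$. By F2, there are finite structures $H_j$ with $|H_j|\to\infty$ whose profiles under the uniform measures tend to $p$. We claim that, for each fixed $K$, all but finitely many $H_j$ are $K$-safe. If not, there is an $e\le K$ for which S1 fails, and for which S2 fails for infinitely many $j$. Then $f_e\in\I$, and there are measures $\nu_j\le K/|H_j|$ with $f_e(p_{H_j,\nu_j})<-1/K$. A cluster point of these profiles is a reweighting of $p$ that lies outside $S$, a contradiction.

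Now, for each $i$, let $L$ be given by Lemma~\ref{sparse} with $d=i$. Choose $j\ge i$ so large that $H_j$ is $2L^2$-safe and its domain carries an $L$-sparse graph $F_i$ of average degree at least $i$. Then $C_i=(H_j,F_i)$ is a certificate. By V1, all the $C_i$ are accepted with one oracle. There are finite graphs whose girth and average degree are both as large as we like \citep{Erdos}, so we can apply Lemma~\ref{simulate}(b) with graphs $G_i$ of average degree at least $i$. Let $\mu_i$ be uniform on $C_i\times G_i$. It induces the uniform measures on $F_i$ and $G_i$, which are $(1/i)$-spread. We have thus constructed a model of $\Delta$ whose profiles converge to $p$.
\end{proof}

\section{Forcing a single probability}\label{sec:single}

Closure under reweighting prevents us from fixing the probability of a formula with one variable at a value in $(0,1)$. With two variables, this restriction disappears entirely. The reason is that a relation that looks random has the same density in every large subpopulation.

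In this section, $\varphi$ ranges over quantifier-free, equality-free relational formulas, and $\Phi$ consists of their predicate symbols. The \emph{range} of $\varphi$ under $\sigma$ is $\{p(\varphi):p\in\Lim(\sigma)\}$. We say that $\sigma$ \emph{forces} $t$ if the range of some $\varphi$ is $\{t\}$. Equivalently, $\sigma$ has a model, and $\mu_i[\varphi]\to t$ in all its models.

\begin{theorem}\label{range}
A set $P\subseteq[0,1]$ is the range of some formula under a finite set of relational defaults iff it is obtained from $[0,1]$ by removing a $\Sigma^0_2$ set of open intervals with rational endpoints. For finite sets of arbitrary defaults, and for sentences of $\Lstat$, the same holds with $\Pi^1_1$ in place of $\Sigma^0_2$. The formula can always be taken to be an atom $R(x,y)$.
\end{theorem}
\begin{proof}
Let $P$ be the range of $\varphi$ under $\sigma$; it is compact. Remove from $[0,1]$ the rational intervals $(u,v)$ for which $(p(\varphi)-u)(p(\varphi)-v)$ belongs to $\I_\sigma$. By Proposition~\ref{nec2}, this set of intervals has the required complexity and misses $P$. If $t\notin P$, choose rationals $u<t<v$ with $[u,v]\cap P=\emptyset$. By compactness, each model has $\mu_i[\varphi]\in[u,v]$ only finitely often. So $(u,v)$ is removed.

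For the converse, let $\Phi=\{R\}$. Write $t(p)=p(R(x,y))$. Let $Q(p)$ be the polynomial obtained by expanding
\begin{equation}\label{box}
\Ex\bigl[f(x,y)f(x,y')f(x',y)f(x',y')\bigr],\qquad\text{where } f=1_R-t(p),
\end{equation}
in terms of the probabilities of conjunctions of atoms. Expression (\ref{box}) is an average of squares, so $Q\ge0$ on $\Prof$. Let $\I$ consist of $-Q$ and the polynomials $(t-u)(t-v)$ for the removed intervals $(u,v)$. Then $\Sol(\I)=\{p:Q(p)=0,\ t(p)\in P\}$.

Every $t\in[0,1]$ equals $t(p)$ for some $p$ with $Q(p)=0$. Indeed, put each ordered pair from an $n$-element set into $R$ independently with probability $t$, and use the uniform measure. The density of $R$ tends to $t$ in probability, and the expected value of (\ref{box}) for $f=1_R-t$ is $O(1/n)$. So we can choose relations along which both quantities converge as required, and take a cluster point.

It remains to check closure under reweighting. Suppose that $Q(p)=0$, and that $\nu_i\le K\mu_i$ show $q$ to be a reweighting of $p$. Let $f=1_R-t(p)$, and let $Q_i$ be the value of (\ref{box}) under $\mu_i$, so that $Q_i\to0$. Two applications of the Cauchy--Schwarz inequality give
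\[
\bigl|\Ex_{\mu_i}[f(x,y)g(x)g'(y)]\bigr|\le K^2Q_i^{1/4}\qquad\text{whenever }|g|,|g'|\le K .
\]
Taking $g=g'=d\nu_i/d\mu_i$ shows that $t(q)=t(p)$. Next, fix $x'$ and $y'$, and multiply $g(x)$ by $f(x,y')$ and $g'(y)$ by $f(x',y)$. Since $|f|\le1$, the same bound shows that (\ref{box}) tends to 0 under $\nu_i$. Thus $Q(q)=0$, and Theorem~\ref{main} applies.
\end{proof}

\begin{corollary}\label{reals}
A real $t\in[0,1]$ is forced by a finite set of relational defaults iff it is the limit of a computable sequence of rationals. It is forced by a finite set of defaults iff it is forced by a sentence of $\Lstat$ iff it is hyperarithmetical.
\end{corollary}
\begin{proof}
Suppose that $\{t\}$ is obtained by removing a $\Sigma^0_2$ (resp., $\Pi^1_1$) set of intervals. By compactness, a rational $r$ is less than $t$ iff finitely many of these intervals cover $[0,1]\cap(-\infty,r]$, and similarly for $r>t$. So the sets of rationals below $t$ and above $t$ are both $\Sigma^0_2$ (resp., $\Pi^1_1$). Conversely, if they are, we can remove the intervals $(-1,r)$ for $r<t$ and $(r,2)$ for $r>t$. The condition says that the cut of $t$ is $\Delta^0_2$ (resp., $\Delta^1_1$). By Shoenfield's limit lemma and Kleene's theorem, these are the limit-computable and the hyperarithmetical reals.
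\end{proof}

The construction also shows that the extra properties of product measures cannot be listed.

\begin{corollary}\label{noax}
With countably many predicate and function symbols of each arity, validity of $\Lstat$ sentences in product structures is $\Pi^1_1$-complete. It is $\Pi^1_1$-hard even for negated conjunctions of five defaults.
\end{corollary}
\begin{proof}
A sentence $\sigma$ is valid iff $-1\in\I_{\neg\sigma}$, so the upper bound follows from Proposition~\ref{nec2}. Given a $\Pi^1_1$ set $J$, let $\I_n$ be $\{-1\}$ if $n\in J$, and empty otherwise. This is a $\Pi^1_1$ definition, computable from $n$, and $\Sol(\I_n)$ is $\emptyset$ or $\Prof$. Theorem~\ref{main} gives five defaults that are unsatisfiable iff $n\in J$.
\end{proof}

\section{Other approaches}\label{sec:other}

\citet{Brafman}, from whom FHK take their syntax, axiomatizes a statistical conditional logic in which the rankings on tuples satisfy product-like conditions. \citet{AH} show that first-order probabilistic logic is highly undecidable; there, numbers are part of the language. \citet{KWW} show that the first-order logic of Stalnaker's selection functions is not axiomatizable. They quantify into conditionals, and use the well-ordering of worlds induced by a selection function to interpret arithmetic. Our defaults have no quantifiers, and our concern is with the sets of statistics that can be defined.

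The points of $\Prof$ are the equality-free, weighted analogues of the limit objects of \citet{LS} and \citet{CR}. Reweightings correspond to the sub-objects studied by \citet{CM}. \citet{HN} show that linear inequalities between graph densities are undecidable, and \citet{LL} encode computations in hypergraph Tur\'an problems. The closest universality result that we know of is due to \citet{CKM}: every graph limit is part of a graph limit that is determined by finitely many densities. These densities are specified exactly, as real numbers, and the given limit is coded in their values. Defaults can say only that one probability is negligible compared with another. This is why both computability and reweighting enter into Theorem~\ref{main}.

Several of our tools are borrowed. Expression (\ref{box}) is the four-cycle test for quasirandomness of \citet{CGW}. The proof of Lemma~\ref{transfer} is a weak regularity argument in the style of \citet{FK}, with the partition generated by a random sample, as in \citet{Ishigami}. The proof of Lemma~\ref{simulate} starts from the encoding of computations due to \citet{Fagin}.

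\section{Discussion}\label{sec:disc}

Taking distinct variables to be independent looks like a modest addition to $\epsilon$-semantics, and it is automatic if probabilities are proportions in a finite population. We have seen that it turns a qualitative logic into a quantitative one. With five defaults and auxiliary symbols, we can state any $\Pi^1_1$ system of polynomial inequalities whose solution set is closed under reweighting.

Our characterization has some limitations. Profiles record unconditional probabilities. They determine the limit of a conditional probability when the condition has positive limiting probability, but not when it becomes negligible. We also took a closure in defining $\Lim(\sigma)$. Our constructions do not need it, but we have not characterized the sets of cluster points themselves. Finally, Lemma~\ref{spread} uses discreteness, and the auxiliary vocabulary in our construction depends on the system $\I$. We do not know whether auxiliary predicates of arity two suffice in Theorem~\ref{main}(a).

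\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{transfer}]
Let $(M_i,\mu_i)$ and $\nu_i\le K\mu_i$ show that $q$ is a reweighting of $p$. The set $U$ contains a neighborhood of $q$ that depends on only a finite set $\A$ of formulas. We may assume that $\true\in\A$, and that all the variables in $\A$ are among $x_1,\ldots,x_k$, where $k\ge2$. For a population $(M,\mu)$ and a bounded function $g\ge0$ on its domain, let $\Lambda(g)$ be the vector with coordinates
\[
\Lambda_\varphi(g)=\Ex[1_\varphi(x_1,\ldots,x_k)\,g(x_1)\cdots g(x_k)],\qquad\varphi\in\A .
\]
We use $|\cdot|$ for the maximum norm on these coordinates. The probability measure proportional to $g\mu$ gives $\varphi$ probability $\Lambda_\varphi(g)/\Lambda_{\true}(g)$. Since $q(\true)=1$, there is an $\varepsilon>0$ such that its profile lies in $U$ whenever $|\Lambda(g)-q|<4\varepsilon$.

The proof has three steps. We approximate a density by one that is defined from a sample, choose one definition that works for infinitely many $i$, and then show that it works in every population whose profile is close to $p$.

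For the first step, fix a population and a function $g$ with values in $[0,K]$. Draw $c_1,c_2,\ldots$ independently according to $\mu$. The \emph{$j$-type} of an individual $x$ is the set of atomic $\Phi$-formulas (without equality) that hold of $(x,c_1,\ldots,c_j)$. For each sample, let $g_j$ be the conditional expectation of $g$ given the $j$-type, with value 0 on null classes. The partitions into types get finer as $j$ grows. Hence $e_j=\Ex_{\vec c}\|g_j\|_2^2$ is nondecreasing and at most $K^2$, and
\[
e_{j+d}-e_j=\Ex_{\vec c}\|g_{j+d}-g_j\|_2^2 .
\]
Let $n$ be a positive integer, $d=n(k-1)$, and $m=nd$. For some $j\in\{0,d,\ldots,(n-1)d\}$, this difference is at most $K^2/n$.

Replacing the factors one at a time, we write $\Lambda_\varphi(g)-\Lambda_\varphi(g_j)$ as a sum of $k$ inner products $\langle g-g_j,D\rangle$. After permuting the variables of $\varphi$, each $D$ has the form
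\[
D(x)=\Ex_{\vec y}[1_\varphi(x,\vec y)\,w(\vec y)],
\]
where $w(\vec y)$ is a product of $k-1$ values of $g$ or $g_j$. Split $c_{j+1},\ldots,c_{j+d}$ into $n$ tuples $\vec y_1,\ldots,\vec y_n$, and put
\[
\widehat D(x)=\frac1n\sum_{l=1}^n1_\varphi(x,\vec y_l)\,w(\vec y_l).
\]
Given $c_1,\ldots,c_j$, this is an average of $n$ independent variables in $[0,K^{k-1}]$ with mean $D(x)$. So $\Ex_{\vec c}\|D-\widehat D\|_2^2\le K^{2k-2}/n$. For a fixed sample, $\widehat D(x)$ depends only on the $(j+d)$-type of $x$, so $\langle g-g_j,\widehat D\rangle=\langle g_{j+d}-g_j,\widehat D\rangle$. Therefore
\[
\Ex_{\vec c}\,|\langle g-g_j,D\rangle|\le K\,\Ex_{\vec c}\|D-\widehat D\|_2+K^{k-1}\,\Ex_{\vec c}\|g_{j+d}-g_j\|_2\le2K^k/\sqrt n .
\]
Choose $n$ so that $2k|\A|K^k/\sqrt n\le\varepsilon/2$. By Markov's inequality, $|\Lambda(g)-\Lambda(g_j)|\le\varepsilon$ with probability at least $1/2$. Note that $m$ does not depend on the population or on $g$.

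For the second step, choose $\delta\in(0,1)$ with $k(K+1)^{k-1}\delta\le\varepsilon$. Replace each value of $g_j$ by the least multiple of $\delta$ that is strictly greater. This changes $\Lambda(g_j)$ by at most $\varepsilon$. The resulting function has the form
\[
u_{\vec c}(x)=u(\text{the $m$-type of }x),
\]
where $u$ maps $m$-types to multiples of $\delta$ in $[\delta,K+1]$. There are finitely many such maps, say $N$. Apply this to $(M_i,\mu_i)$ and $g=d\nu_i/d\mu_i$, for which $|\Lambda(g)-q|\le\varepsilon$ when $i$ is large. By the pigeonhole principle, there is a single $u$ such that, for infinitely many $i$, we have $|\Lambda(u_{\vec c})-q|\le3\varepsilon$ with probability at least $1/(2N)$.

For the third step, fix this $u$. In any population, $\xi=\Lambda(u_{\vec c})$ is a random vector in the cube $[0,(K+1)^k]^{\A}$. A product of $l$ coordinates of $\xi$ is the average, over $lk$ further independent individuals, of a fixed function of the atomic formulas that hold among them and $c_1,\ldots,c_m$. Hence the expectation of any polynomial in $\xi$ is a finite linear combination of coordinates of the profile, with coefficients that do not depend on the population.

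Let $\beta$ be a continuous function from the cube to $[0,1]$ that is 1 within distance $3\varepsilon$ of $q$, and 0 at distance $4\varepsilon$ or more. By the Weierstrass theorem, some polynomial is uniformly within $1/(8N)$ of $\beta$. So there is a continuous function $\lambda$ on $\Prof$ with
\[
|\Ex\,\beta(\xi)-\lambda(p_{M,\mu})|\le1/(8N)
\]
for all populations. The second step gives $\lambda(p)\ge3/(8N)$. Let $V$ be the set where $\lambda>1/(8N)$. If $p_{M,\mu}\in V$, then $\Ex\,\beta(\xi)>0$, so some sample satisfies $|\Lambda(u_{\vec c})-q|<4\varepsilon$. Take $\mu'$ proportional to $u_{\vec c}\,\mu$, and $K'=(K+1)/\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{nec2}]
By continuity, $\Lim(\sigma)\subseteq\Sol(\I_\sigma)$. Suppose that $p\in\Prof$ is not in the closed set $\Lim(\sigma)$. In some finite set of coordinates, there is a closed Euclidean ball with rational center and radius that contains the projection of $p$ in its interior and misses the projection of $\Lim(\sigma)$. By compactness, only finitely many profiles of any one model project into this ball. Let $f$ be the squared distance from the center minus the squared radius. Then $f\in\I_\sigma$ and $f(p)<0$. Thus $\Lim(\sigma)=\Sol(\I_\sigma)$.

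Next, every model of $\sigma$ has a countable substructure that is a model with the same measures. Discard the symbols that occur in neither $\sigma$ nor $\Phi$, and treat $\forall$ as $\neg\exists\neg$. Start with the union of the supports of the $\mu_i$, and close it under the functions and under a choice of witnesses for the existential subformulas of $\sigma$. By induction, each subformula keeps its truth value at all valuations in the resulting set. For conditionals, this is because the sampled variables take values only in the supports.

A countable product structure can be coded by a subset of $\mathbb N$. The statements that a set is such a code, that the structure satisfies $\sigma$, and that $f(p_{M,\mu_i})\ge0$ for all large $i$ are arithmetical in the code, by formulas computable from $\sigma$ and $f$. Quantifying over all codes gives a $\Pi^1_1$ definition of $\I_\sigma$.

Finally, let $\Delta$ be a finite set of relational defaults. Call a population \emph{$m$-good} if it gives each default in $\Delta$ conditional probability greater than $1-1/m$. We claim that $f\notin\I_\Delta$ iff, for every $m$, there is a finite $m$-good population with rational weights whose profile makes $f$ negative. If $f\notin\I_\Delta$, then some model has $f(p_{M,\mu_i})<0$ for infinitely many $i$. For each $m$, one of these populations is $m$-good; we apply F1 to it and restrict to the finite support. Conversely, given such a population for each $m$, their disjoint union, with their measures taken in order, is a model of $\Delta$ in which $f$ is always negative. Both directions use the fact that a quantifier-free relational formula has the same truth value in any substructure that contains the values of its variables. The condition in the claim is $\Pi^0_2$, so $\I_\Delta$ is $\Sigma^0_2$.
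\end{proof}

\begin{proof}[Proof of Lemma~\ref{sparse}]
Let $D=3d$ and $\delta=1/(20D^2)$. Form a random graph on $n$ vertices by including each edge independently with probability $D/n$. The probability that some set of $j$ vertices, with $1\le j\le\delta n$, spans at least $2j$ edges is at most
\[
\sum_{1\le j\le\delta n}\Bigl(\frac{en}{j}\Bigr)^{j}\Bigl(\frac{ej}{4}\Bigr)^{2j}\Bigl(\frac Dn\Bigr)^{2j}
=\sum_{1\le j\le\delta n}\Bigl(\frac{e^3D^2j}{16n}\Bigr)^{j}\le\sum_{j\ge1}10^{-j}=\frac19 .
\]
Call an edge \emph{bad} if one of its endpoints has degree greater than $24D$. Given that an edge is present, each endpoint has fewer than $D$ other neighbors in expectation, so the edge is bad with probability at most $1/12$. The expected number of bad edges is thus at most $Dn/24$, and with probability at least $3/4$ there are at most $Dn/6$ of them. The total number of edges is at least $Dn/3$ with probability tending to 1.

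Hence, for large $n$, some graph has no such dense set, at most $Dn/6$ bad edges, and at least $Dn/3$ edges. Delete its bad edges. The result has average degree at least $D/3=d$ and maximum degree at most $24D$. Let $L=20D^2(24D+1)$. A set of at most $n/L$ vertices, together with its neighbors, has at most $\delta n$ elements. Every nonempty subset of this larger set induces a graph with a vertex of degree at most 3. Remove such vertices one at a time, orienting the remaining edges at a vertex away from it as it is removed. This gives the required orientation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{simulate}]
We first describe accepting computations on a finite linear order, and then lay this description along the walks in a graph.

A \emph{segment} is a set $\{0,\ldots,t\}$ with its order $\le$, its successor relation $\Suc$, and predicates $\First$ and $\Last$ for its endpoints. Consider an expansion of a segment by the relations in $\Psi$ and two unary predicates $V$ and $Y$. Call it \emph{accepting} if $t\ge1$, $V$ is nonempty, and $\TM$ with oracle $Y$ accepts the $\Psi$-structure induced on $V$ (numbered in increasing order) within $t$ steps, querying no number greater than $t$. This property is decidable in polynomial time.

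\citet{Fagin} shows, effectively, that every NP property of finite structures is definable in existential second-order logic. So we can compute a relational first-order sentence $\chi_0$, with additional predicates, such that an expanded segment is accepting iff it has a further expansion that satisfies $\chi_0$. We remove equality from $\chi_0$ by writing $x\le y\land y\le x$ for $x=y$.

We remove the quantifiers from the inside out, treating $\forall$ as $\neg\exists\neg$. Given a subformula $\exists y\,\alpha(\vec x,y)$ with $\alpha$ quantifier-free, we introduce new predicates $Q$ and $Q'$, replace the subformula by $Q'(\vec x)$, and add the conditions
\begin{align*}
\First(y)&\Rightarrow(Q(\vec x,y)\Leftrightarrow\alpha(\vec x,y)),\\
\Suc(y,z)&\Rightarrow(Q(\vec x,z)\Leftrightarrow(Q(\vec x,y)\lor\alpha(\vec x,z))),\\
\Last(y)&\Rightarrow(Q'(\vec x)\Leftrightarrow Q(\vec x,y)).
\end{align*}
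On a segment, these have exactly one solution, in which $Q'(\vec x)$ is equivalent to $\exists y\,\alpha(\vec x,y)$. (Here $Q'$ may have no arguments; it acquires one below.) Let $\chi(\vec x)$ be the conjunction of what is left of $\chi_0$, all the added conditions, and the following facts about segments, where $x<y$ abbreviates $\neg(y\le x)$:
\begin{itemize}
\item[O1.] $\le$ is total and transitive;
\item[O2.] $\First(x)\Rightarrow x\le y$, and $\Last(y)\Rightarrow x\le y$;
\item[O3.] $\Suc(x,y)\Rightarrow(x<y\land\neg(x<z\land z<y))$.
\end{itemize}
The formula $\chi$ has no quantifiers and no equality. An expanded segment is accepting iff it has a further expansion in which $\chi$ holds of all tuples.

We now define $\theta$. For each predicate $Q$ in the vocabulary of $\chi$, including those in $\Psi$, we take a new predicate with one more argument $r$, the \emph{root}, and write it $Q^r(\vec x)$. Let $\chi^r$ be the corresponding version of $\chi$. We also use predicates $A^r(x)$, $N^r(u,x)$, and $P^r(u,x)$. Intuitively, $A^r(x)$ says that $x$ represents a position in the segment, $N^r(u,x)$ says that this position is the image of $u$ under $h$, and $P^r(u,x)$ says that the image of $u$ is at or before this position. Finally, we use a binary function symbol $\ell$. Let $\theta$ be the conjunction of the following:
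\begin{itemize}
\item[T1.] $\approx$ is an equivalence relation, $E$ is symmetric and irreflexive, and $E(x,y)\land y\approx z\Rightarrow E(x,z)$.
\item[T2.] $\bigwedge_jA^r(x_j)\Rightarrow\chi^r(\vec x)$.
\item[T3.] $A^r(r)\land\First^r(r)$.
\item[T4.] $E(r,y)\land\neg\Last^r(r)\Rightarrow A^r(y)\land\Suc^r(r,y)$.
\item[T5.] $\Suc^r(x,y)\land\neg\Last^r(y)\land E(x,y)\land E(y,z)\land x\not\approx z\Rightarrow A^r(z)\land\Suc^r(y,z)$.
\item[T6.] $\Last^r(x)\Rightarrow P^r(u,x)$;\quad $\First^r(x)\land P^r(u,x)\Rightarrow N^r(u,x)$;\\
$\Suc^r(x,y)\land\neg P^r(u,x)\land P^r(u,y)\Rightarrow N^r(u,y)$;\quad $N^r(u,x)\Rightarrow V^r(x)$.
\item[T7.] $\bigwedge_jN^r(u_j,x_j)\Rightarrow(R(\vec u)\Leftrightarrow R^r(\vec x))$, for each $R\in\Psi$;\\
$N^r(u,x)\land N^r(u',x')\Rightarrow(u\sim u'\Leftrightarrow(x\le^rx'\land x'\le^rx))$.
\item[T8.] $\ell(r,r)=0$;\quad $\Suc^r(x,y)\Rightarrow\ell(r,y)=s(\ell(r,x))$;\\
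$A^r(x)\Rightarrow(Y^r(x)\Leftrightarrow O(\ell(r,x)))$.
\end{itemize}
For a machine without an oracle we omit T8, the only part that uses function symbols or equality.

We prove (a) first. Its first assertion follows from T1. Suppose that the graph has a cycle. Choose representatives $v_0,\ldots,v_{k-1}\in B$ of its vertices, where $k\ge3$, and put $r=v_k=v_0$. By T3--T5 and induction on $j\le k$, if none of $v_0,\ldots,v_{j-1}$ satisfies $\Last^r$, then $v_0,\ldots,v_j$ all satisfy $A^r$, and $\Suc^r(v_l,v_{l+1})$ holds for all $l<j$. If this happened for $j=k$, then T2, O1, and O3 would give $v_0<^rv_0$, which is impossible. So there is a least $t<k$ such that $\Last^r(v_t)$ holds.

We have $v_0<^r\cdots<^rv_t$. By O2 and O3, among these elements only $v_0$ satisfies $\First^r$, only $v_t$ satisfies $\Last^r$, and only the pairs $(v_l,v_{l+1})$ satisfy $\Suc^r$. Identifying $v_j$ with $j$, we see that the predicates $Q^r$ make these elements into an expanded segment. By T2, it is accepting. By T8, $\ell(r,v_j)=s^j(0)$ for $j\le t$, so its oracle agrees with $Z_M$ up to $t$. Hence the $\Psi$-structure $C$ induced on its set $V$ is accepted with oracle $Z_M$.

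For $u\in B$, let $h(u)$ be the least $j\le t$ such that $P^r(u,v_j)$ holds. By T6, there is such a $j$, and it satisfies $N^r(u,v_j)$ and $V^r(v_j)$. So $h$ maps $B$ to $C$, and T7 says that the relations are pulled back as required.

For (b), choose $t_i\ge|C_i|$ larger than the running time and all the queries of the computation that accepts $C_i$. Place $C_i$ on the first $|C_i|$ elements of $\{0,\ldots,t_i\}$, let $V$ consist of these elements, and let $Y=Z\cap\{0,\ldots,t_i\}$. This expanded segment is accepting, so it has a further expansion $D_i$ in which $\chi$ holds of all tuples.

The domain of our structure is the disjoint union of $\mathbb N$ and the sets $B_i=C_i\times G_i$. On $\mathbb N$, we interpret $0$, $s$, and $O$ as zero, successor, and $Z$. On $B_i$, we interpret $\Psi$, $\sim$, $E$, and $\approx$ as in the statement of the lemma. For $r,x,u\in B_i$, let $d(r,x)$ be the distance in $G_i$ between the second coordinates of $r$ and $x$, and let $h(u)\in V$ be the first coordinate of $u$. Define
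\begin{itemize}
\item $A^r(x)$ iff $d(r,x)\le t_i$, and in this case $\ell(r,x)=d(r,x)$;
\item $Q^r(x_1,\ldots,x_m)$ iff each $x_j$ satisfies $A^r$ and $D_i\models Q(d(r,x_1),\ldots,d(r,x_m))$;
\item $N^r(u,x)$ iff $h(u)=d(r,x)$, and $P^r(u,x)$ iff $h(u)\le d(r,x)\le t_i$.
\end{itemize}
All remaining values are arbitrary.

T2 holds on $B_i$ because $\chi$ has no quantifiers and no equality, and so is preserved when relations are pulled back. Apart from T5, the other conditions are immediate from the definitions. For T5, suppose that its antecedent holds, and let $j=d(r,y)$. Then $1\le j<t_i$ and $d(r,x)=j-1$, and $x$ and $z$ project to distinct neighbors of the projection of $y$. If $d(r,z)\le j$, then $G_i$ contains two distinct paths from the projection of $r$ to that of $y$, of lengths $j$ and at most $j+1$. It would then contain a cycle of length at most $2j+1<2t_i$, contrary to the assumption on its girth. So $d(r,z)=j+1\le t_i$, which is the conclusion of T5.
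\end{proof}

\begin{thebibliography}{99}

\bibitem[Abadi and Halpern(1994)]{AH}
Abadi, M. and J.~Y. Halpern (1994). Decidability and expressiveness for first-order logics of probability. \emph{Information and Computation} 112, 1--36.

\bibitem[Adams(1975)]{Adams}
Adams, E. (1975). \emph{The Logic of Conditionals}. Reidel.

\bibitem[Bacchus(1990)]{Bacchus}
Bacchus, F. (1990). \emph{Representing and Reasoning with Probabilistic Knowledge}. MIT Press.

\bibitem[Brafman(1997)]{Brafman}
Brafman, R.~I. (1997). A first-order conditional logic with qualitative statistical semantics. \emph{Journal of Logic and Computation} 7, 777--803.

\bibitem[Chung, Graham, and Wilson(1989)]{CGW}
Chung, F.~R.~K., R.~L. Graham, and R.~M. Wilson (1989). Quasi-random graphs. \emph{Combinatorica} 9, 345--362.

\bibitem[Cooper, Kr\'al', and Martins(2018)]{CKM}
Cooper, J.~W., D.~Kr\'al', and T.~L. Martins (2018). Finitely forcible graph limits are universal. \emph{Advances in Mathematics} 340, 819--854.

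\bibitem[Coregliano and Malliaris(2022)]{CM}
Coregliano, L.~N. and M.~Malliaris (2022). Weak randomness in graphons and theons. arXiv:2209.08638.

\bibitem[Coregliano and Razborov(2020)]{CR}
Coregliano, L.~N. and A.~A. Razborov (2020). Semantic limits of dense combinatorial objects. \emph{Russian Mathematical Surveys} 75, 627--723.

\bibitem[Craig and Vaught(1958)]{CV}
Craig, W. and R.~L. Vaught (1958). Finite axiomatizability using additional predicates. \emph{Journal of Symbolic Logic} 23, 289--308.

\bibitem[Erd\H{o}s(1959)]{Erdos}
Erd\H{o}s, P. (1959). Graph theory and probability. \emph{Canadian Journal of Mathematics} 11, 34--38.

\bibitem[Fagin(1974)]{Fagin}
Fagin, R. (1974). Generalized first-order spectra and polynomial-time recognizable sets. In \emph{Complexity of Computation}, SIAM--AMS Proceedings 7, 43--73.

\bibitem[Friedman, Halpern, and Koller(1998)]{FHK}
Friedman, N., J.~Y. Halpern, and D.~Koller (1998). First-order conditional logic revisited. arXiv:cs/9808005.

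\bibitem[Frieze and Kannan(1999)]{FK}
Frieze, A. and R.~Kannan (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19, 175--220.

\bibitem[Goldszmidt, Morris, and Pearl(1993)]{GMP}
Goldszmidt, M., P.~Morris, and J.~Pearl (1993). A maximum entropy approach to nonmonotonic reasoning. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 15, 220--232.

\bibitem[Halpern(1990)]{Halpern}
Halpern, J.~Y. (1990). An analysis of first-order logics of probability. \emph{Artificial Intelligence} 46, 311--350.

\bibitem[Hatami and Norine(2011)]{HN}
Hatami, H. and S.~Norine (2011). Undecidability of linear inequalities in graph homomorphism densities. \emph{Journal of the American Mathematical Society} 24, 547--565.

\bibitem[Ishigami(2006)]{Ishigami}
Ishigami, Y. (2006). A simple regularization of hypergraphs. arXiv:math/0612838.

\bibitem[Kleene(1952)]{Kleene}
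Kleene, S.~C. (1952). Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. \emph{Memoirs of the American Mathematical Society} 10, 27--68.

\bibitem[Kocurek, Walsh, and Weiss(2026)]{KWW}
Kocurek, A.~W., J.~Walsh, and Y.~Weiss (2026). Stalnaker's logical problem of conditionals is unsolvable. arXiv:2608.07387.

\bibitem[Kraus, Lehmann, and Magidor(1990)]{KLM}
Kraus, S., D.~Lehmann, and M.~Magidor (1990). Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44, 167--207.

\bibitem[Li and Liu(2026)]{LL}
Li, H. and X.~Liu (2026). Turing universality, computability, and incompleteness in hypergraph Tur\'an theory. arXiv:2609.04295.

\bibitem[Lov\'asz and Szegedy(2006)]{LS}
Lov\'asz, L. and B.~Szegedy (2006). Limits of dense graph sequences. \emph{Journal of Combinatorial Theory, Series B} 96, 933--957.

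\bibitem[Rogers(1967)]{Rogers}
Rogers, H., Jr. (1967). \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill.

\bibitem[Tarski(1951)]{Tarski}
Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry} (2nd ed.). University of California Press.

\end{thebibliography}
\end{document}
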